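# Fréchet-Optimal Designs for Discriminating Gaussian Process Models on Large Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where observations should be placed to maximise the Fréchet distance between two Gaussian process models. The criterion has a concave extension to design measures, and we solve the resulting problem asymptotically for stationary kernels on a region $R\Omega\subset\mathbb R^d$, $R\to\infty$. The optimal value is $H^2-\lambda R^{-2}+o(R^{-2})$, where $H$ is the Hellinger distance between the spectral densities and $\lambda$ is the first Dirichlet eigenvalue of an explicit elliptic operator on $\Omega$. At every fixed spatial resolution, optimal designs approach the square of the corresponding eigenfunction. The uniform design falls short of $H^2$ by a term of exact order $R^{-1}$. For isotropic kernels the limiting design depends only on the shape of the region, and on a cube it is a product of squared sines. The results extend to exact designs with enough points and to maximin designs for Matérn models with unknown parameters.

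## 1 Introduction

Designs for discriminating between regression models with independent errors can be found and certified through the equivalence theorem for T-optimality (Atkinson and Fedorov, 1975). With correlated observations the concavity behind such theorems is usually lost; see Dette et al. (2013), and Pázman et al. (2022) for a convex relaxation.

Yousefi et al. (2023) proposed several criteria for discriminating between two covariance kernels. One of them, the Fréchet criterion $\Phi_F$, needs no matrix inversion, and in their simulations it gave practically the same hit rates as the symmetric Kullback–Leibler divergence. They maximised it numerically. Their theory of design measures concerns a different family of entry-wise criteria $\phi_p$, which are not concave and favour small clusters of points. It is thus natural to ask what a Fréchet-optimal design looks like.

We answer this question for stationary kernels on regions that are large relative to the correlation lengths. Optimal designs fill the region, with a density that vanishes at the boundary like the square of the first Dirichlet eigenfunction.

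The first-order term of our expansion is classical. On a lattice, the quadratic transport cost per site between two stationary Gaussian fields is the squared Hellinger distance between their spectra (Gray et al., 1975; Zorzi, 2021). That result involves no choice of design.

The closest work on the optimisation problem lies in quantum information, where weighted kernel matrices arise as outputs of dephasing channels. The duality in Section 3 is a form of the minimax theorem for the Bures distance between channels (Belavkin et al., 2005; Kretschmann et al., 2008). Huang et al. (2024) reduce the discrimination of dephasing channels to a classical problem when the energy is unconstrained, which corresponds to an infinite lattice here. Knysh and Durkin (2013) obtain a cosine profile and an inverse-square correction for estimating the parameters of Gaussian dephasing. Their calculation is a formal expansion for smooth profiles, and corresponds to infinitesimally close Gaussian kernels in one dimension. Squared cosines also occur as least favourable priors for a bounded normal mean (Levit, 1980; Bickel, 1981) and through minimum-bias spectral windows (Papoulis, 1973).

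Our theorem treats two fixed kernels from a general class, in any dimension and on any Lipschitz region. The optimisation is over all design measures, including discrete ones, and we also determine the local structure of the optimisers.

Section 3 extends the criterion to design measures, and Section 4 contains the main result and its proof. Exact designs and unknown parameters are considered in Section 5, and examples in Section 6.

## 2 Notation

Let $K_0$ and $K_1$ be continuous covariance kernels of centred Gaussian fields on a compact set $\mathscr X\subset\mathbb R^d$. A design $\mathbf X_n=(x_1,\ldots,x_n)$ has kernel matrices $\mathbf K_0,\mathbf K_1$ and empirical measure $\xi_n$. The criterion to be maximised is the squared Fréchet distance (Dowson and Landau, 1982)

$$
\Phi_F(\mathbf X_n)=\operatorname{trace}\left[\mathbf K_0+\mathbf K_1-2(\mathbf K_0\mathbf K_1)^{1/2}\right].
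$$

Write $K_i(x,x')=\langle u_i(x),u_i(x')\rangle$, where $u_0,u_1$ are continuous maps into a real separable Hilbert space. The operator $u\otimes u'$ sends $z$ to $\langle u',z\rangle u$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$. We shall use

$$
\|A\|_{\rm tr}=\max_{\|U\|\le1}\operatorname{trace}(U^*A),\qquad
2\|S_0S_1^*\|_{\rm tr}\le\|S_0\|_{\rm HS}^2+\|S_1\|_{\rm HS}^2. \tag{1}
$$

The norm of $L^p(\mathbb R^d)$ is $\|\cdot\|_p$. For Fourier transforms we put

$$
\widetilde g(v)=\int e^{-\mathrm i v^\top y}g(y)\,dy,\qquad \widehat g=(2\pi)^{-d/2}\,\widetilde g,
$$

so that $g\mapsto\widehat g$ is unitary. A *smoothing density* is a probability density $\rho$ with $\widetilde\rho\in C_c^\infty$. Such densities exist with arbitrarily small spectral support, and they are $L^1$-dense among probability densities. The letters $c,C$ denote positive constants that do not depend on the design or on the scale $R$ of the region.

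## 3 The Fréchet criterion for design measures

For a probability measure $\xi$, define

$$
A_\xi=\int u_0(x)\otimes u_1(x)\,d\xi(x),\qquad
\phi_F(\xi)=\int[K_0(x,x)+K_1(x,x)]\,d\xi(x)-2\|A_\xi\|_{\rm tr}.
$$

Any two choices of $u_i$ differ by an isometry between their closed spans, so $\phi_F$ depends only on the kernels. Let $S_i$ have columns $u_i(x_1),\ldots,u_i(x_n)$. Then $nA_{\xi_n}=S_0S_1^*$ and $S_i^*S_i=\mathbf K_i$. The nonzero squared singular values of $S_0S_1^*$ are therefore the nonzero eigenvalues of $\mathbf K_0\mathbf K_1$, which gives

$$
\Phi_F(\mathbf X_n)=n\,\phi_F(\xi_n).
$$

For a contraction $U$, let

$$
s_U(x)=K_0(x,x)+K_1(x,x)-2\langle u_0(x),Uu_1(x)\rangle .
$$

This is the mean squared difference at $x$ between the two fields when they are coupled with cross-covariance $\langle u_0(x),Uu_1(x')\rangle$. By (1),

$$
\phi_F(\xi)=\min_{\|U\|\le1}\int s_U\,d\xi. \tag{2}
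$$

The minimax argument of Kretschmann et al. (2008) now yields an equivalence theorem.

**Theorem 1.** *The criterion $\phi_F$ is concave and attains its maximum over probability measures on $\mathscr X$. A measure $\xi^*$ is optimal if and only if some contraction $U$ satisfies*

$$
s_U(x)\le\phi_F(\xi^*)\quad\text{for all }x\in\mathscr X.
$$

*Equality then holds on the support of $\xi^*$.*

*Proof.* By (2), $\phi_F$ is a minimum of weakly continuous linear functions. It is thus concave and upper semicontinuous on a compact set. The contractions form a convex weak-* compact set, on which $U\mapsto\operatorname{trace}(U^*A_\xi)$ is continuous. The minimax theorem for separately continuous bi-affine functions on compact convex sets (Sion, 1958) gives

$$
\max_\xi\phi_F(\xi)=\min_{\|U\|\le 1}\max_{x\in\mathscr X} s_U(x),
$$

which proves the equivalence. The last assertion follows from $\int s_U\,d\xi^*\ge\phi_F(\xi^*)$ and the continuity of $s_U$. ∎

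## 4 Optimal design measures for stationary kernels

### 4.1 The limiting design

From now on,

$$
K_i(x,x')=\int e^{\mathrm i\omega^\top(x-x')}f_i(\omega)\,d\omega,
$$

with $f_i$ even and $\sigma_i^2=\int f_i<\infty$. Put

$$
a_i=\sqrt{f_i},\qquad r=a_0a_1,\qquad h=\log(a_0/a_1),\qquad H^2=\int(a_0-a_1)^2\,d\omega.
$$

We make three assumptions.

- **(H1)** The densities $f_0,f_1$ are positive and continuously differentiable.
- **(H2)** For some $\delta>0$, $\int r\,e^{\delta G}\,d\omega<\infty$, where $G(\omega)=\max_{|v|\le1}|\nabla h(\omega+v)|$.
- **(H3)** There is no $v\ne0$ such that $h(\cdot+v)=h$.

They hold for any two non-proportional isotropic kernels from the Matérn and Gaussian families. Indeed, $G$ is bounded for two Matérn kernels. If one kernel is Gaussian, $G$ grows at most linearly and $r$ has Gaussian decay. In all these cases $h$ is radial, nonconstant and has a limit in $[-\infty,\infty]$ at infinity, which gives (H3).

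The kernels will enter the limiting design only through the matrix

$$
\mathbf M=\int r\,\nabla h\,\nabla h^\top d\omega
=\frac14\int\sqrt{f_0f_1}\;\nabla\log\frac{f_0}{f_1}\left(\nabla\log\frac{f_0}{f_1}\right)^{\!\top}d\omega .
$$

It is finite by (H2). It is positive definite by (H3), since $v^\top\mathbf Mv=0$ would make $h$ constant in the direction $v$.

Let $\Omega$ be a bounded connected open set with Lipschitz boundary, and take $\mathscr X=R\overline\Omega$. Define

$$
\mathcal E(g)=\int\nabla g^\top\mathbf M\nabla g,\qquad
\lambda=\min\{\mathcal E(g):g\in H_0^1(\Omega),\ \|g\|_2=1\}.
$$

Thus $\lambda$ is the first Dirichlet eigenvalue of $-\operatorname{div}(\mathbf M\nabla)$. The nonnegative minimiser $g_*$ is unique and positive in $\Omega$, and its extension by zero is continuous on $\mathbb R^d$ (Gilbarg and Trudinger, 2001, Chap. 8). Denote by $\xi_R^\circ$ the design measure with density

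$$
w_R(x)=R^{-d}g_*^2(x/R).
$$

**Theorem 2.** *Assume (H1)–(H3), and let $R\to\infty$.*

*(i) The maximum over all probability measures on $R\overline\Omega$ satisfies*

$$
\max_\xi\phi_F(\xi)=H^2-\frac{\lambda}{R^2}+o(R^{-2}), \tag{3}
$$

*and $\phi_F(\xi_R^\circ)$ has the same expansion.*

*(ii) Let $\xi_R$ be probability measures on $R\overline\Omega$ whose criterion values have the expansion (3), for instance optimal ones. Then, for every probability density $\chi$ on $\mathbb R^d$,*

$$
\|\chi*\xi_R-w_R\|_1\longrightarrow0. \tag{4}
$$

*(iii) For large $R$, the uniform measure $\xi_R^{\rm u}$ on $R\overline\Omega$ satisfies*

$$
c/R\le H^2-\phi_F(\xi_R^{\rm u})\le C/R.
$$

In (4), $\chi$ is not rescaled with the region and may be supported on an arbitrarily small ball. The statement therefore describes both the overall shape of optimal designs and their local behaviour.

For the proof we take $u_i(x)=k_i(\cdot-x)\in L^2(\mathbb R^d)$, where $k_i$ is the real even function with $\widehat k_i=a_i$. Then $\operatorname{trace}A_\xi=\xi(\mathbb R^d)\int r$. For any finite positive measure on $\mathbb R^d$, define the *loss*

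$$
L(\xi)=2\left(\|A_\xi\|_{\rm tr}-\operatorname{trace}A_\xi\right)\ge0.
$$

For probability measures, $L(\xi)=H^2-\phi_F(\xi)$. In particular, $\Phi_F(\mathbf X_n)\le nH^2$ for every design. We also have

$$
|L(\xi)-L(\xi')|\le4\|A_\xi-A_{\xi'}\|_{\rm tr}\le4\sigma_0\sigma_1\,|\xi-\xi'|(\mathbb R^d), \tag{5}
$$

and, by (1),

$$
L(\xi)\ge2\int\langle u_0(x),(U-I)u_1(x)\rangle\,d\xi(x)\qquad\text{whenever }\|U\|\le1. \tag{6}
$$

### 4.2 A design with small loss

We first bound the loss of a density through the spectrum of its square root. Let

$$
\Lambda(v)=2\int r(\omega)\left\{\cosh[h(\omega)-h(\omega-v)]-1\right\}d\omega,\qquad \delta_0=\min(1,\delta/2).
$$

The inequality $2(\cosh t-1)\le t^2e^{|t|}$, assumption (H2) and dominated convergence give

$$
\Lambda(v)\le C|v|^2\quad(|v|\le\delta_0),\qquad R^2\Lambda(v/R)\to v^\top\mathbf Mv\quad(v\in\mathbb R^d). \tag{7}
$$

**Lemma 1.** *For every real $g\in L^2(\mathbb R^d)$,*

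$$
L(g^2dx)\le\int\Lambda(v)\,|\widehat g(v)|^2\,dv.
$$

*Proof.* We may assume that the right-hand side is finite. Complexification does not change singular values. In the Fourier domain, $A_{g^2dx}$ has kernel

$$
a_0(\omega)a_1(\omega')\int e^{-\mathrm i(\omega-\omega')^\top x}g^2(x)\,dx
=a_0(\omega)a_1(\omega')\int\widehat g(\omega-\eta)\,\overline{\widehat g(\omega'-\eta)}\,d\eta .
$$

It therefore equals $S_0S_1^*$, where $S_0$ and $S_1$ have kernels

$$
a_0(\omega)\,\widehat g(\omega-\eta)\,e^{-h(\eta)/2}\qquad\text{and}\qquad a_1(\omega)\,\widehat g(\omega-\eta)\,e^{h(\eta)/2}.
$$

Since $f_0=re^h$ and $f_1=re^{-h}$,

$$
\|S_0\|_{\rm HS}^2+\|S_1\|_{\rm HS}^2=2\iint r(\omega)\cosh[h(\omega)-h(\omega-v)]\,|\widehat g(v)|^2\,d\omega\,dv.
$$

Apply (1) and subtract $2\operatorname{trace}A_{g^2dx}=2\|g\|_2^2\int r$. ∎

The function $\Lambda$ may grow rapidly, so Lemma 1 need not give a finite bound for $\sqrt{w_R}$. We remove the high frequencies and use the eigenvalue equation to control the error.

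**Lemma 2.** $\ \limsup_{R\to\infty}R^2L(\xi_R^\circ)\le\lambda$.

*Proof.* Choose an even $\zeta\in C_c^\infty$ with $0\le\zeta\le1$, supported in $\{|v|\le\delta_0\}$ and equal to one near zero. Define $g_R$ by $\widehat g_R(v)=\zeta(v/R)\widehat g_*(v)$. Lemma 1, (7) and dominated convergence give

$$
R^2L\left(R^{-d}g_R^2(x/R)\,dx\right)\le\int_{|v|\le\delta_0R}R^2\Lambda(v/R)\,|\widehat g_*(v)|^2\,dv\longrightarrow\mathcal E(g_*)=\lambda. \tag{8}
$$

By (5), it remains to prove that

$$
\|g_*^2-g_R^2\|_1=o(R^{-2}). \tag{9}
$$

Put $e_R=g_*-g_R$, so that $g_*^2-g_R^2=2g_*e_R-e_R^2$. As $g_*\in H^1(\mathbb R^d)$,

$$
R^2\|e_R\|_2^2\le C\int_{|v|\ge cR}|v|^2|\widehat g_*(v)|^2\,dv\to0.
$$

For the cross term, consider the distribution $\tau=\lambda g_*+\operatorname{div}(\mathbf M\nabla g_*)$ on $\mathbb R^d$, which is supported on $\partial\Omega$. Given $0\le\varphi\in C_c^\infty(\mathbb R^d)$, test the eigenvalue equation with $\varphi\min(g_*/\varepsilon,1)\in H_0^1(\Omega)$. Differentiating the minimum produces a nonnegative term. Dropping it and letting $\varepsilon\to0$ gives

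$$
\int\nabla g_*^\top\mathbf M\nabla\varphi\le\lambda\int g_*\varphi.
$$

Thus $\tau$ is a nonnegative distribution with compact support, hence a finite measure.

Define $\Gamma$ by $\widetilde\Gamma(v)=[1-\zeta(v)]/(v^\top\mathbf Mv)$. This multiplier is smooth and vanishes near zero, and its derivatives of order $j$ are $O(|v|^{-2-j})$. In a smooth dyadic decomposition, the piece at frequency $2^l$ has an inverse transform with $L^1$ norm $O(4^{-l})$. Hence $\Gamma\in L^1$. With $\Gamma_R=R^d\Gamma(R\,\cdot)$, comparison of Fourier transforms shows that

$$
e_R=R^{-2}\,\Gamma_R*(\lambda g_*-\tau).
$$

Consequently,

$$
R^2\int g_*|e_R|\le\lambda\,\|\widetilde\Gamma(\cdot/R)\,\widehat g_*\|_2+\iint g_*(z+y/R)\,|\Gamma(y)|\,dy\,d\tau(z).
$$

Both terms tend to zero by dominated convergence. For the second, we use that $g_*$ is bounded, continuous and zero on $\partial\Omega$. This proves (9). ∎

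### 4.3 A lower bound on the loss of every design

The choice $U=I$ drives both fields with the same white noise and gives $s_I\equiv H^2$. We improve this coupling inside the design region by a small, slowly varying rotation of the noise.

For a real odd $q\in C_c^\infty(\mathbb R^d)$, let $Q$ be the Fourier multiplier with symbol $\mathrm iq$. It preserves real functions and is bounded and skew-adjoint. Put

$$
J_q=k_0\,Qk_1-k_1\,Qk_0.
$$

If $\beta$ is a bounded real function, acting by multiplication, then $B=(\beta Q+Q\beta)/2$ is skew-adjoint and

$$
\langle u_0(x),Bu_1(x)\rangle=\frac12\int\beta(x+y)J_q(y)\,dy. \tag{10}
$$

By (H1), $qa_i\in C_c^1$. Hence $(1+|y|)Qk_i\in L^2$ and $(1+|y|)J_q\in L^1$. Plancherel's formula gives

$$
\widetilde J_q(v)=-\mathrm i\int q\,b_v\,d\omega,\qquad
b_v(\omega)=a_0(\omega)a_1(\omega-v)-a_1(\omega)a_0(\omega-v). \tag{11}
$$

Evaluating and differentiating at $v=0$, we obtain

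$$
\int J_q\,dy=0,\qquad\int y_lJ_q(y)\,dy=\int r\,q\,\partial_lh\,d\omega. \tag{12}
$$

**Lemma 3.** *Let $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $\varepsilon>0$. For all sufficiently large $R$, every probability measure $\xi$ on $\mathbb R^d$ satisfies*

$$
R^2L(\xi)\ge-\int\left[\operatorname{div}(\mathbf MV)+V^\top\mathbf MV\right](x/R)\,d\xi(x)-\varepsilon .
$$

*Proof.* Take odd functions $q_1,\ldots,q_d$ as above, with operators $Q_1,\ldots,Q_d$, and define matrices $\mathbf N$ and $\mathbf P$ by

$$
N_{jl}=\int r\,q_j\,\partial_lh,\qquad P_{jl}=\int r\,q_jq_l.
$$

Let $\beta_j=V_j(\cdot/R)$, $B=\frac12\sum_j(\beta_jQ_j+Q_j\beta_j)$ and $U=\exp(-B/R)$. The operator $U$ is orthogonal, and $\|B\|$ is bounded independently of $R$. Therefore

$$
2\langle u_0(x),(U-I)u_1(x)\rangle=-\frac2R\langle u_0(x),Bu_1(x)\rangle-\frac1{R^2}\langle Bu_0(x),Bu_1(x)\rangle+O(R^{-3}). \tag{13}
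$$

This remainder and those below are uniform in $x\in\mathbb R^d$.

The first-order Taylor expansion of $V_j((x+y)/R)$ about $x/R$ has error at most $C(|y|/R)\min(1,|y|/R)$. By (10), (12) and dominated convergence,

$$
2\langle u_0(x),Bu_1(x)\rangle=\frac1R\sum_{j,l}N_{jl}\,(\partial_lV_j)(x/R)+o(R^{-1}).
$$

Next, $|\beta_j(x+y)-\beta_j(x)|\le C\min(1,|y|/R)$. Multiplying by the square-integrable functions $k_i$ and $Q_jk_i$ shows that

$$
Bu_i(x)=\sum_jV_j(x/R)\,Q_ju_i(x)+o(1)\quad\text{in }L^2.
$$

Thus $\langle Bu_0(x),Bu_1(x)\rangle=(V^\top\mathbf PV)(x/R)+o(1)$, and (13) equals

$$
-R^{-2}\Big[\sum_{j,l}N_{jl}\,\partial_lV_j+V^\top\mathbf PV\Big](x/R)+o(R^{-2}).
$$

Each $\partial_jh$ is odd and belongs to $L^2(r\,d\omega)$. We can therefore choose $q_j$ arbitrarily close to it in that space, which makes $\mathbf N$ and $\mathbf P$ arbitrarily close to $\mathbf M$. Fix a sufficiently close choice, let $R$ be large and apply (6). ∎

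For a probability measure $\mu$, put

$$
\mathcal I(\mu)=\sup_{V\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\left\{-\int\left[\operatorname{div}(\mathbf MV)+V^\top\mathbf MV\right]d\mu\right\}.
$$

This is a variational form of Fisher information. The next fact is standard (cf. Donsker and Varadhan, 1975), and we include its short proof.

**Lemma 4.** *If $\mu$ is supported on $\overline\Omega$, then $\mathcal I(\mu)\ge\lambda$, with equality only if $\mu=g_*^2dx$.*

*Proof.* Suppose that $\mathcal I(\mu)<\infty$. Let $\gamma_t>0$ be such that $\gamma_t^2$ is the density of $\mu*\mathscr N(0,tI)$. Averaging over translates of $V$ gives $\mathcal I(\gamma_t^2dx)\le\mathcal I(\mu)$. Take $V=\varphi\nabla\gamma_t/\gamma_t$, where $\varphi\in C_c^\infty$ and $0\le\varphi\le1$. Integration by parts yields

$$
\int(2\varphi-\varphi^2)\,\nabla\gamma_t^\top\mathbf M\nabla\gamma_t\le\mathcal I(\mu).
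$$

Letting $\varphi\uparrow1$ gives $\mathcal E(\gamma_t)\le\mathcal I(\mu)$. Along a sequence $t\to0$, $\gamma_t$ converges weakly in $H^1(\mathbb R^d)$ and strongly in $L^2_{\rm loc}$ to some $g\ge0$. Then $\mu=g^2dx$ and $\mathcal E(g)\le\mathcal I(\mu)$. Since $g$ vanishes outside the Lipschitz domain $\Omega$, it belongs to $H_0^1(\Omega)$. The definition of $\lambda$ and the uniqueness of $g_*$ complete the proof. ∎

### 4.4 Local regularity of good designs

Lemmas 3 and 4 identify the shape of a good design on the scale of the whole region. The following inequality excludes oscillations on smaller scales, down to any fixed resolution.

**Lemma 5.** *For each smoothing density $\rho$ there is a constant $C_\rho$ such that every probability measure $\xi$ satisfies*

$$
\|\nabla(\rho*\xi)\|_1^2\le C_\rho\,L(\xi). \tag{14}
$$

*If $\xi$ has a bounded density $w$, then also*

$$
\|\nabla(\rho*\xi)\|_2^2\le C_\rho\,\|w\|_\infty\,L(\xi). \tag{15}
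$$

*Proof.* We first establish both bounds with $J_q$ in place of $\nabla\rho$. Let $B$ be as in (10). The second derivative of $t\mapsto\langle u_0(x),e^{tB}u_1(x)\rangle$ has absolute value at most $\|Bu_0(x)\|\,\|Bu_1(x)\|$. Applying (6) with $U=e^{tB}$ and optimising over $t$ gives

$$
\left(\int\beta\,(J_q*\xi)\,dy\right)^2\le4L(\xi)\int\|Bu_0(x)\|\,\|Bu_1(x)\|\,d\xi(x).
$$

With $\beta=\operatorname{sign}(J_q*\xi)$, the last integral is at most $\sigma_0\sigma_1\|q\|_\infty^2$. Hence $\|J_q*\xi\|_1^2\le CL(\xi)$.

For a bounded density, take $\beta=J_q*w$, which is bounded and square integrable. The identity $\int\|\beta\,\varphi(\cdot-x)\|_2^2\,dx=\|\beta\|_2^2\|\varphi\|_2^2$ gives

$$
\int\|Bu_i(x)\|^2dx\le\sigma_i^2\|q\|_\infty^2\|\beta\|_2^2 .
$$

By the Cauchy–Schwarz inequality, $\|J_q*w\|_2^2\le C\|w\|_\infty L(\xi)$.

By Young's inequality, it now suffices to write each $\partial_l\rho$ as a finite sum $\sum_j\psi_j*J_{q_j}$ with $\psi_j\in L^1$. A smooth partition of unity on the support of $\widetilde\rho$ reduces this to finding, near each frequency $v_0$, a finite representation

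$$
\mathrm iv_l=\sum_j\widetilde\psi_j(v)\,\widetilde J_{q_j}(v). \tag{16}
$$

We use Wiener's local lemma: if $\psi\in L^1$ and $\widetilde\psi(v_0)\ne0$, then $1/\widetilde\psi$ agrees near $v_0$ with the transform of an $L^1$ function (Reiter and Stegeman, 2000).

Suppose first that $v_0\ne0$. The continuous integrable function $b_{v_0}$ in (11) is nonzero by (H3), and satisfies $b_{v_0}(v_0-\omega)=-b_{v_0}(\omega)$. If it were even, its absolute value would be periodic and integrable, hence zero. It thus has a nonzero odd part, and some odd $q$ gives $\widetilde J_q(v_0)\ne0$. Wiener's lemma yields (16), since $\mathrm iv_l$ agrees locally with a $C_c^\infty$ function.

For $v_0=0$, choose $q_1,\ldots,q_d$ as in Lemma 3, with $\mathbf N$ invertible. Since $\int J_{q_j}=0$,

$$
\widetilde J_{q_j}(v)=-\mathrm i\sum_lv_l\,\widetilde F_{jl}(v),\qquad
\widetilde F_{jl}(v)=\int_0^1\!\!\int e^{-\mathrm itv^\top y}\,y_lJ_{q_j}(y)\,dy\,dt .
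$$

Each $F_{jl}$ belongs to $L^1$, being an average of norm-preserving dilations of $y_lJ_{q_j}$. By (12), $\widetilde F_{jl}(0)=N_{jl}$. Wiener's lemma applied to $\det(\widetilde F_{jl})$, together with Cramer's rule, gives (16). ∎

### 4.5 Proof of Theorem 2

*(i)* Let $\xi_R$ be any probability measures on $R\overline\Omega$, and let $\mu_R$ be their images under $x\mapsto x/R$. Every sequence $R\to\infty$ has a subsequence along which $\mu_R$ converges weakly to a probability measure $\mu$ on $\overline\Omega$. Along this subsequence, Lemmas 3 and 4 give

$$
\liminf R^2L(\xi_R)\ge\mathcal I(\mu)\ge\lambda. \tag{17}
$$

Together with Lemma 2, this proves (i).

*(ii)* If $R^2L(\xi_R)\to\lambda$, then (17) and Lemma 4 show that $\mu_R\to g_*^2dx$ weakly. For a smoothing density $\rho$, the probability densities

$$
p_R(z)=R^d(\rho*\xi_R)(Rz)
$$

have the same weak limit. By (14),

$$
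\|\nabla p_R\|_1=R\,\|\nabla(\rho*\xi_R)\|_1=O(1).
$$

The embedding of $W^{1,1}$ in $L^1$ is compact on every ball, so $p_R\to g_*^2$ in $L^1_{\rm loc}$. All these functions are probability densities, so the convergence holds in $L^1$. This is (4) for $\chi=\rho$. The general case follows by density, since $\|(\chi-\rho)*\xi_R\|_1\le\|\chi-\rho\|_1$.

*(iii)* Choose a smoothing density $\rho$ with spectral support in $\{|v|\le\delta_0\}$, and let $g=\rho*\mathbf 1_{R\Omega}$, so that $0\le g\le1$. The perimeter of $R\Omega$ is $O(R^{d-1})$. Therefore

$$
\|g^2-\mathbf 1_{R\Omega}\|_1\le2\|g-\mathbf 1_{R\Omega}\|_1\le CR^{d-1},\qquad
\|\nabla g\|_2^2\le\|\nabla g\|_\infty\|\nabla g\|_1\le CR^{d-1}.
$$

Lemma 1, (7) and (5) give $L(\mathbf 1_{R\Omega}\,dx)\le CR^{d-1}$. Division by the volume proves the upper bound.

For the lower bound, (15) gives $L(\xi_R^{\rm u})\ge cR^{-d}\|\nabla g\|_2^2$. Take a boundary chart in which $\Omega$ lies below a Lipschitz graph, and dilate it by $R$. Consider the points at vertical distance $\ell$ below and above the central part of the graph. For large $R$, they are the centres of balls of radius $c\ell$ lying inside and outside $R\Omega$, respectively. Fix $\ell$ so large that $g\ge3/4$ at the former points and $g\le1/4$ at the latter. On each connecting segment, the integral of $|\nabla g|^2$ is at least $1/(8\ell)$. Integration over the base of the chart gives $\|\nabla g\|_2^2\ge cR^{d-1}$. ∎

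## 5 Exact designs and unknown parameters

### 5.1 Exact designs

An exact design can be obtained from $w_R$ by taking successive quantiles.

**Theorem 3.** *Assume (H1)–(H3), and suppose that $K_i(x,x)-K_i(x,x')\le C|x-x'|^{2\alpha}$ for $i=0,1$ and some $\alpha\in(0,1]$. If $R\to\infty$ and $n/R^{d+2d/\alpha}\to\infty$, then*

$$
\max_{\mathbf X_n\subset R\overline\Omega}\Phi_F(\mathbf X_n)=n\left[H^2-\lambda R^{-2}+o(R^{-2})\right], \tag{18}
$$

*and the empirical measures of optimal exact designs satisfy (4). For any choice of $n=n(R)$, expansion (18) requires $n/R^d\to\infty$.*

*Proof.* Enclose the region in a cube of side $CR$, and put $\ell=\lceil n^{1/d}\rceil$. At stage $j=1,\ldots,d$, cut each current box perpendicularly to the $j$th axis into at most $\ell$ boxes. Choose their $\xi_R^\circ$-masses to be positive multiples of $1/n$ not exceeding $\ell^{d-j}/n$. This produces $n$ boxes of mass $1/n$. Select one point of $R\Omega$ in the interior of each.

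At stage $j$ at most $\ell^{j-1}$ boxes are cut, and each new box contains at most $\ell^{d-j}$ final boxes. The $j$th sides of the final boxes thus have total length at most $CR\ell^{d-1}$, so their mean diameter is at most $CRn^{-1/d}$.

The assumption on the kernels makes $x\mapsto u_0(x)\otimes u_1(x)$ Hölder continuous of order $\alpha$ in trace norm. By (5) and Jensen's inequality,

$$
|L(\xi_n)-L(\xi_R^\circ)|\le C(Rn^{-1/d})^\alpha=o(R^{-2}).
$$

Theorem 2 now gives (18) and (4).

Finally, suppose that (18) holds, and apply (4) with $\chi$ uniform on a ball of radius $\varepsilon$. The support of $\chi*\xi_n$ has volume at most $Cn\varepsilon^d$, while its $\xi_R^\circ$-mass tends to one. Since $w_R\le CR^{-d}$, we get $\liminf n/R^d\ge c\,\varepsilon^{-d}$ for every $\varepsilon>0$. ∎

### 5.2 Maximin designs

For isotropic kernels,

$$
\mathbf M=mI,\qquad m=\frac1d\int r\,|\nabla h|^2d\omega .
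$$

Then $\lambda=m\lambda_\Omega$, where $\lambda_\Omega$ is the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$. The design $\xi_R^\circ$ does not depend on the kernels, so no nominal parameter values are needed to construct it.

Consider two isotropic Matérn models with fixed smoothness parameters $\nu_0\ne\nu_1$. Let the vector $\boldsymbol\theta$ of their variances and inverse correlation lengths range over a compact set $\Theta\subset(0,\infty)^4$. As in T-optimality, we maximise

$$
\Psi(\xi)=\min_{\boldsymbol\theta\in\Theta}\phi_{F,\boldsymbol\theta}(\xi).
$$

Let $H_*^2=\min_\Theta H_{\boldsymbol\theta}^2$, let $\Theta_*$ be the set of minimisers, and put $m_*=\max_{\Theta_*}m_{\boldsymbol\theta}$.

**Theorem 4.** *On $R\overline\Omega$, both $\max_\xi\Psi(\xi)$ and $\Psi(\xi_R^\circ)$ equal*

$$
H_*^2-m_*\lambda_\Omega R^{-2}+o(R^{-2}).
$$

*Every family of maximisers of $\Psi$ satisfies (4).*

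*Proof.* On $\Theta$, the spectral densities have a common integrable majorant and the gradients $\nabla h_{\boldsymbol\theta}$ are uniformly bounded. Both are jointly continuous in $(\boldsymbol\theta,\omega)$. It follows that $H_{\boldsymbol\theta}^2$, $m_{\boldsymbol\theta}$ and $\phi_{F,\boldsymbol\theta}(\xi)$ are continuous in $\boldsymbol\theta$. Choose $\boldsymbol\theta_*\in\Theta_*$ attaining $m_*$. The upper bound follows from $\Psi\le\phi_{F,\boldsymbol\theta_*}$ and Theorem 2.

Let $\boldsymbol\theta_R$ attain the minimum in $\Psi(\xi_R^\circ)$, and consider any subsequence along which $\boldsymbol\theta_R\to\boldsymbol\theta$. The bound in (7) is uniform on $\Theta$, with $\delta_0=1$, and dominated convergence gives $R^2\Lambda_{\boldsymbol\theta_R}(v/R)\to m_{\boldsymbol\theta}|v|^2$. Hence (8) holds along the subsequence, with limit $m_{\boldsymbol\theta}\lambda_\Omega$. Estimate (9) does not involve the parameters. Therefore

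$$
H_*^2\ge\Psi(\xi_R^\circ)\ge H_{\boldsymbol\theta_R}^2-[m_{\boldsymbol\theta}\lambda_\Omega+o(1)]R^{-2}.
$$

This forces $\boldsymbol\theta\in\Theta_*$, so that $m_{\boldsymbol\theta}\le m_*$. As $H_{\boldsymbol\theta_R}^2\ge H_*^2$, the lower bound follows. Maximisers of $\Psi$ consequently attain (3) for the pair of kernels given by $\boldsymbol\theta_*$, and Theorem 2(ii) applies. ∎

## 6 Examples

**Example 1: isotropic kernels on a cube.** For $\mathscr X=[0,R]^d$,

$$
w_R(x)=\prod_{j=1}^d\frac2R\sin^2\frac{\pi x_j}{R},\qquad
\max_\xi\phi_F(\xi)=H^2-\frac{d\pi^2m}{R^2}+o(R^{-2}).
$$

When $d=2$, the central square of side $R/2$ covers a quarter of the region. Its limiting weight is $(1/2+1/\pi)^2\simeq0.67$.

**Example 2: Gaussian kernels.** Let $K_i(x,x')=\exp(-\theta_i^2|x-x'|^2/2)$ with $\theta_0\ne\theta_1$, and put $\varrho=2\theta_0\theta_1/(\theta_0^2+\theta_1^2)$. Gaussian integration gives

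$$
H^2=2-2\varrho^{d/2},\qquad
m=\varrho^{d/2}\,\frac{(\theta_0^2-\theta_1^2)^2}{2\theta_0^2\theta_1^2(\theta_0^2+\theta_1^2)}.
$$

**Example 3: Matérn kernels.** The numerical study of Yousefi et al. (2023) uses $d=2$, unit variances, $(\nu_0,\theta_0)=(3/2,1)$ and $(\nu_1,\theta_1)=(5/2,1.07)$. The spectral densities are

$$
f_i(\omega)=\frac{\nu_i}{\pi}\,\frac{\kappa_i^{\nu_i}}{(\kappa_i+|\omega|^2)^{\nu_i+1}},\qquad\kappa_i=2\nu_i\theta_i^2 .
$$

With $t_0=\kappa_0/\kappa_1$, the substitution $t=(\kappa_0+|\omega|^2)/(\kappa_1+|\omega|^2)$ gives

$$
H^2=2-\frac{\sqrt{15}\,t_0^{3/4}}{(1-t_0)^2}\int_{t_0}^1t^{-5/4}(1-t)\,dt\simeq7.7\cdot10^{-3},
$$

$$
m=\frac{\sqrt{15}\,t_0^{3/4}}{16\kappa_1(1-t_0)^4}\int_{t_0}^1t^{-13/4}(t-t_0)(1-t)^2(7t-5)^2\,dt\simeq3.3\cdot10^{-3}.
$$

On $[0,R]^2$ the second-order term is thus about $8.5\,H^2/R^2$. Theorem 3 applies with $\alpha=1$.

**Example 4: comparison with entry-wise criteria.** The criteria of Yousefi et al. (2023) for design measures are

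$$
\phi_p(\xi)=\iint|K_0(x,x')-K_1(x,x')|^p\,d\xi(x)\,d\xi(x'),\qquad p>0.
$$

The integrand is bounded and tends to zero as $|x-x'|\to\infty$. Under (H1)–(H3), rescaled Fréchet-optimal measures converge to a measure without atoms, so their $\phi_p$-values tend to zero. A suitable fixed two-point design has a positive value. The $\phi_p$-efficiency of Fréchet-optimal designs therefore tends to zero for every $p$. This includes $p=2$, although that criterion is obtained from $\Phi_F$ by formally squaring the kernel matrices.

## 7 Conclusions

The Fréchet criterion admits a concave theory of design measures, and its optimal designs on large regions have an explicit limit. To first order, the attainable separation is the Hellinger distance between the spectra. The second-order term selects the squared first Dirichlet eigenfunction as the design density. For isotropic models this density is determined by the region alone, and it remains asymptotically optimal for Matérn models with unknown variances and correlation lengths.

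We have not obtained a rate for the remainder in (3), and the sufficient and necessary sample sizes in Theorem 3 do not match. Our results concern the Fréchet criterion itself. Whether these designs are also efficient for the probability of selecting the correct model remains open.
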